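# Approximate Linear Programming for Factored MDPs on Arbitrary Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate linear program (ALP) of a factored Markov decision process is usually solved by variable elimination, at a cost exponential in the induced width of the network. We ask which *local dynamics* make the width irrelevant, and we answer the question for basis functions over single variables. Fix any finite set of transition and cost tables over any finite domain, and consider all networks built from these tables and from noisy copies. Either one linear-size LP returns an exact ALP optimum on every such network, or the problem is NP-hard. The criterion is that backprojection be submodular on a certain cone of local value functions. The *SysAdmin* benchmark is on the tractable side: its ALP can be solved exactly, in polynomial time, on every topology. We prove the same for epidemic models such as SIS, SIR and SEIR, with exponentially many joint actions. Our LP preserves an optimum of the ALP but not its feasible region, and this is unavoidable. For SysAdmin networks, that region can require an LP of superpolynomial size, and both max-norm projection and the ALP with pairwise basis functions are NP-hard.

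## 1. Introduction

*Factored Markov decision processes (MDPs)* describe a large stochastic system through small local tables. Guestrin, Koller, Parr, and Venkataraman (2003) showed how to plan with such a description. They approximate the value function by a sum of local functions, and use variable elimination to turn the resulting approximate linear program into an equivalent *factored LP*.

The size of the factored LP is exponential in the induced width of a cost network. Their benchmark, *SysAdmin*, in which failures spread through a network of computers, was accordingly tested on rings, stars and similar topologies. On grids and expanders the construction is exponentially large, even with one basis function per machine. Later methods for these networks either speed up the elimination, remaining exponential in the worst case, or solve a different LP with no guarantee of reaching the ALP optimum.

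Induced width measures which variables interact, but ignores how they interact. In SysAdmin the interaction is a noisy-or, so each additional failed neighbor does less harm than the previous one. This paper asks whether such a property of the tables can replace all assumptions on the graph, and exactly which tables allow it.

The obstacle is that each transition table enters the constraints multiplied by weights that the LP is free to choose. For some choices, checking the constraints is as hard as maximum cut. We show that these choices are never needed. Every feasible solution can be raised to a feasible solution whose components lie in a cone determined by the tables. If backprojections of functions in this cone are submodular, then a purely local LP is exact.

Our main result is that this is the only tractable case. If submodularity fails on the cone, then the ALP is NP-hard. Thus, unless P = NP, one LP solves every family of tables that any polynomial-time algorithm solves on all topologies. For binary variables with a cost for failure, the tractable families are those whose failure probabilities are all monotone and submodular, or all affine.

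Section 2 sets up the model. Section 3 presents the local LP and the two lemmas behind its exactness, and Section 4 states the dichotomy. Section 5 treats SysAdmin with unbounded in-degree, and epidemic models. Section 6 shows that three natural strengthenings are impossible. Related work is discussed in Section 7, and proofs are in Appendix A.

## 2. Factored MDPs and Approximate Linear Programming

### 2.1 Factored MDPs

A state is a vector $\mathbf x\in D^n$, where $D$ is a finite domain with at least two elements. The actions are given as a list, and the discount factor is $\gamma\in(0,1)$. All input numbers are rational.

Under action $a$, the next values of the variables are drawn independently from *conditional probability distributions (CPDs)* $P_i^a(\cdot\mid\mathbf x)$. We work with costs, that is, negated rewards. The cost $c^a(\mathbf x)$ is a constant plus a nonnegative combination of local costs. Each CPD and each local cost is a *table* on some $D^d$, applied to a tuple of state variables in which repetitions are allowed.

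For a CPD $P$ and a function $u:D\to\mathbb R$, the *backprojection* of $u$ is $(Pu)(\mathbf y)=\sum_s P(s\mid\mathbf y)u(s)$.

**Example 2.1** *In a SysAdmin network, $D=\{0,1\}$, and $x_i=1$ means that machine $i$ has failed. The cost is $\sum_i r_ix_i$, with $r_i\ge0$. If nothing is done, machine $i$ is failed at the next step with the noisy-or probability*

$$f_i(\mathbf x)=1-q_{i0}\prod_{j\in Parents(i)}q_{ij}^{\,x_j},\qquad q_{i0},q_{ij}\in[0,1],\tag{1}$$

*where $0^0=1$ and the parents may include $i$. There are $n$ further actions: rebooting $i$ replaces $f_i$ by $0$. Up to rounding, the CPD in Figure 2(c) of Guestrin et al. (2003) has $q_{i0}=0.95$, $q_{ii}=0.05$ and $q_{i,i-1}=0.5$.* □

### 2.2 The Approximate Linear Program

Unless stated otherwise, the basis spans all functions of single variables. An approximate value function is then *additive*: $W(\mathbf x)=\sum_iW_i(x_i)$. Let the state relevance weights be a distribution $\alpha$, given by its marginals $\alpha_i$. The ALP (Schweitzer & Seidmann, 1985) is:

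$$\begin{array}{ll}\text{Variables:}&W_i(s),\ \text{for all } i \text{ and } s\in D;\\ \text{Maximize:}&\sum_i\sum_s\alpha_i(s)W_i(s);\\ \text{Subject to:}&W(\mathbf x)\le c^a(\mathbf x)+\gamma\sum_i(P_i^aW_i)(\mathbf x)\quad\forall\mathbf x,a.\end{array}\tag{2}$$

A sufficiently small constant is feasible, and every feasible $W$ is a lower bound on the optimal cost-to-go. Hence an optimum exists.

We also use the dual, which has the same form for any basis spanning the constants. It minimizes $E_\mu[c^a(\mathbf x)]/(1-\gamma)$ over distributions $\mu$ on state-action pairs, subject to

$$E_\mu[h(\mathbf x)]=(1-\gamma)E_\alpha[h]+\gamma E_\mu[h(\mathbf x')]\quad\text{for every basis function }h,\tag{3}$$

where $\mathbf x'$ is the random successor of $(\mathbf x,a)$.

### 2.3 Languages

We now fix the local dynamics and leave the topology free.

**Definition 2.2** *A* language *$\mathcal L$ is a finite set of CPD tables and cost tables over $D$. A* noisy copy *is a CPD that copies one variable with some probability $\delta\in[0,1]$, and otherwise draws from a fixed distribution. An $\mathcal L$-*network *is a factored MDP whose cost tables belong to $\mathcal L$, and each of whose CPDs belongs to $\mathcal L$ or is a noisy copy.* □

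Taking $\delta=0$ gives a constant CPD, so reboots are always available.

## 3. The Local LP

### 3.1 The Construction

For a fixed action, the right side of the constraint in (2) is a sum of *terms* $F_t$: the constant, the weighted local costs, and the functions $\gamma P_i^aW_i$. We place an additive function below each term, and require the sum of these functions to lie above $W$. The last condition can be checked one variable at a time, as in Figure 1.

> **LocalLP**
>
> **For** each action $a$, with fresh variables $\ell,\phi,\beta$:
>
> 1. **For** each term $F_t$, let $L_t(\mathbf x)=\ell_t+\sum_{j\in\mathrm{Scope}[F_t]}\phi_{tj}(x_j)$. **Add** the constraint $L_t\le F_t$ for each assignment to $\mathrm{Scope}[F_t]$.
> 2. **For** each variable $j$ and each $s\in D$, **add** $\beta_j\le\sum_{t:\,j\in\mathrm{Scope}[F_t]}\phi_{tj}(s)-W_j(s)$.
> 3. **Add** $\sum_t\ell_t+\sum_j\beta_j\ge0$.
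>
> **Return** a $W$ that maximizes the objective of (2) under these constraints.

Figure 1: The local LP.

For a fixed language, the size of this LP is linear in the size of the model. Summing its constraints shows that every $W$ it admits is feasible for (2). We call the local LP *exact* if it admits an optimum of (2). In that case, every solution it returns is an optimum of (2).

### 3.2 Submodular Terms

**Definition 3.1** *Given a total order on $D$, a function $F$ on $D^d$ is* submodular *if $F(\mathbf x\vee\mathbf y)+F(\mathbf x\wedge\mathbf y)\le F(\mathbf x)+F(\mathbf y)$ for all $\mathbf x,\mathbf y$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.* □

We use two standard facts (Topkis, 1998). A function is submodular exactly when its increments in each coordinate are nonincreasing in every other coordinate. Also, a nondecreasing concave function of a nondecreasing submodular function is submodular.

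A *maximal chain* goes from the least state to the greatest, raising one coordinate by one level at each step. For each maximal chain $\sigma$, exactly one additive function agrees with $F$ along $\sigma$. We denote it by $F^\sigma$. It depends only on the variables in the scope of $F$.

The following fact is known from the study of graphical models (see Werner, 2007). We prove the form that we need.

**Lemma 3.2** *If $F$ is submodular, then $F^\sigma\le F$ for every $\sigma$. If $W$ is feasible for (2) and all its terms are submodular, then $W$ is feasible for the local LP, with each $L_t$ a convex combination of the functions $F_t^\sigma$.*

**Proof:** See Appendix A.1. □

### 3.3 Invariant Cones

The terms depend on $W$, so Lemma 3.2 helps only if we know where an optimal $W$ lies.

**Definition 3.3** *A* section *of a function on $D^d$ is a function of one variable $s$, obtained by setting each argument either to $s$ or to a fixed element of $D$. A closed convex cone $K\subseteq\mathbb R^D$ is* invariant *for a set of tables if:*

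1. *it contains all constants and all sections of the cost tables;*
2. *it contains all sections of $Pu$, for every CPD table $P$ and every $u\in K$;*
3. *it is closed under pointwise minimum.* □

Adding noisy copies to the tables preserves invariance, since they backproject $u$ to $\delta u$ plus a constant.

**Lemma 3.4** *Let $K$ be invariant for the tables of a factored MDP. For every $W$ feasible for (2), there is a feasible $W^+$ with $W_i^+\in K$ and $W_i^+\ge W_i$ for all $i$. Hence, for every $\alpha$, some optimum of (2) has all its components in $K$.*

**Proof:** See Appendix A.2. □

**Example 3.5** *In SysAdmin, the nondecreasing functions form an invariant cone. So some optimum has $w_i=W_i(1)-W_i(0)\ge0$ for all $i$. The function (1) is submodular, and therefore so is $P_iW_i=W_i(0)+w_if_i$. By Lemma 3.2, the local LP is exact on every topology.*

*On a $32\times32$ grid, the induced width is at least 32, so the table-based factored LP has more than $2^{32}$ constraints for the default action alone. The local LP has fewer than 37,000 per action.* □

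## 4. A Dichotomy

### 4.1 The General Criterion

Let $K_0(\mathcal L)$ be the smallest set of functions on $D$ that contains the rational constants and the sections of the cost tables, and is closed under four operations: addition, multiplication by nonnegative rationals, pointwise minimum, and passing from $u$ to a section of $Pu$ with $P\in\mathcal L$. These operations are continuous, so the closure of $K_0(\mathcal L)$ is the smallest invariant cone.

**Definition 4.1** *A language $\mathcal L$ is* attractive *if there is a total order on $D$ under which all its cost tables, and all backprojections $Pu$ with $P\in\mathcal L$ and $u\in K_0(\mathcal L)$, are submodular.* □

**Theorem 4.2** *Fix a language $\mathcal L$ and a rational $\gamma\in(0,1)$.*

1. *If $\mathcal L$ is attractive, then the local LP is exact for every $\mathcal L$-network and every $\alpha$.*
2. *Otherwise, computing the optimal value of (2), given an $\mathcal L$-network and $\alpha$, is NP-hard under Turing reductions. This holds even if each action differs from a default action only in two CPDs and an additive constant in the cost.*

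**Proof:** See Appendix A.3. □

The second part shows that all of $K_0(\mathcal L)$ matters. For each of its elements we build a small network that charges a variable exactly that function. The delicate operation is the minimum. It calls for an independent decision at each of many variables, whereas the model has only a short list of global actions. We use noisy copies to make each decision rarely needed, so that a dual solution can serve the decisions one at a time.

### 4.2 Binary Variables

A binary CPD is described by its failure probability $f$, and the criterion becomes explicit.

**Corollary 4.3** *Let $D=\{0,1\}$, and let the only cost table be $c(x)=x$. Then $\mathcal L$ is attractive if and only if its failure probabilities are all nondecreasing and submodular, or are all affine. Otherwise the ALP is NP-hard even with a single action.*

**Proof:** See Appendix A.4. □

Thus noisy-or is tractable, while conjunction and the majority of three are not. The selector CPD, in which one parent decides which of two others is copied, is also hard. Selectors of this kind are the source of context-specific structure in the *Process-SysAdmin* problem of Guestrin et al. (2003).

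### 4.3 An Example

On larger domains, monotonicity alone does not identify the right cone. Let $x_i\in\{0,\dots,k\}$ count the failed machines in rack $i$, at unit cost each. Let the next count be binomial with $k$ trials and success probability $f$ given by (1).

Take $K$ to be the nondecreasing concave functions. For $u\in K$, the function $B(p)=E[u(\mathrm{Bin}(k,p))]$ is nondecreasing and concave, because its first two derivatives are nonnegative combinations of the first and second differences of $u$, respectively. The function $f$ is nondecreasing and submodular, and has concave sections. Hence $Pu=B\circ f$ is submodular and has its sections in $K$. So $K$ is invariant, and the language is attractive.

The cone of all nondecreasing functions would not suffice. Take $k=2$, $q_{i0}=1$, two parents with $q_{ij}=0.9$, and $u$ the indicator of 2. Then $Pu=f^2$, and $0.19^2>2\cdot0.1^2$ violates submodularity.

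## 5. Contagion Networks

### 5.1 Noisy-or with Many Parents

Step 1 of Figure 1 enumerates the assignments to the parents of a variable. For noisy-or, this can be avoided. Consider one machine, with weight $w=W_i(1)-W_i(0)$, parents $1,\dots,d$ and parameters $q_0,\dots,q_d$. Introduce variables $t_{kj}\ge0$ for $0\le j\le k\le d$, with the constraints

$$\sum_{j=0}^k t_{kj}=q_0w\quad(0\le k\le d),\qquad q_k\,t_{k-1,j}\le t_{kj}\le t_{k-1,j}\quad(0\le j<k\le d).\tag{4}$$

In place of step 1, use for this machine the additive function

$$L(\mathbf x)=\gamma\Big(W_i(0)+(1-q_0)w+\sum_{j=1}^d t_{dj}x_j\Big).\tag{5}$$

The system (4) is a special case of the sequential allocation scheme that Alaei, Fu, Haghpanah, Hartline, and Malekian (2012) devised for auctions. Here, what is allocated among the parents is the blame for a failure.

**Theorem 5.1** *For every SysAdmin network and every $\alpha$, the local LP modified by (4) and (5) returns an optimum of (2). If machine $i$ has $d_i$ parents, this LP has $O\big(n\sum_i(d_i+1)^2\big)$ variables and constraints.*

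**Proof:** See Appendix A.5. □

For bounded in-degree the size is $O(n^2)$, the order that Guestrin et al. (2003) obtain for a ring. For the complete graph it is $O(n^4)$.

### 5.2 Epidemic Models with Simultaneous Actions

Epidemic models need not be monotone: an infected node may be more likely to be healthy at the next step than a heavily exposed one. They are tractable because the offending argument of the CPD is always the node's own state.

**Definition 5.2** *In a* compartmental network, *$D$ contains a susceptible state $0$ and a set of contagious states that excludes $0$. Each node $i$ has its own finite set of local actions $b$, including an idle action, and any combination of local actions is allowed. The cost is $\sum_ic_i(x_i,b_i)$, where $c_i\ge0$ and $c_i(0,\mathrm{idle})=0$. The dynamics are as follows.*

1. *From a state $s\ne0$, the node moves according to an arbitrary law depending on $i$, $s$ and $b$.*
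2. *From state $0$, it is exposed with probability $\lambda_{ib}$, where $\lambda_{i,\mathrm{idle}}=1$. Otherwise it moves according to an arbitrary law depending on $i$ and $b$.*
3. *An exposed node moves according to a law $\nu_i$ with probability $f_i$, and otherwise stays at $0$. Here $f_i$ is a nondecreasing submodular function of the set of other nodes that are contagious.* □

This definition covers SIS, SIR, SIRS and SEIR dynamics, with treatment and vaccination.

**Theorem 5.3** *The ALP (2) of a compartmental network can be solved exactly in polynomial time, on every topology, provided that the $f_i$ can be evaluated in polynomial time.*

**Proof:** See Appendix A.6. □

### 5.3 What the ALP Computes

With a single action, no LP is needed. For $\mathbf m\in[0,1]^n$, let $\hat f(\mathbf m)=\int_0^1f(\mathbb 1[\mathbf m>\theta])\,d\theta$ be the Lovász extension of $f$.

**Proposition 5.4** *Consider binary variables, one action, cost $\sum_ir_ix_i$ with $r_i\ge0$, and nondecreasing submodular failure probabilities $f_i$. The map*

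$$\Psi_i(\mathbf m)=(1-\gamma)\alpha_i(1)+\gamma\hat f_i(\mathbf m)$$

*is a $\gamma$-contraction of $[0,1]^n$ in max-norm. The value of (2) is $\sum_ir_im_i^*/(1-\gamma)$, where $\mathbf m^*$ is its fixed point.*

**Proof:** See Appendix A.7. □

The ALP thus behaves as though a single random threshold drove all failures. This makes failures overlap as much as possible, so the ALP can underestimate their spread. Our results concern solving the ALP exactly, and do not improve its approximation error.

## 6. Limits of the Approach

On networks of low width, the factored LP does three more things. It represents the whole feasible region, it computes the max-norm projections used in approximate policy iteration, and it accepts basis functions over several variables. None of these extends to arbitrary topologies.

**Theorem 6.1** *Fix a rational $\gamma\in(0,1)$. Consider SysAdmin networks with unit costs, at most three parents per machine, and machine-dependent parameters in (1).*

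1. *There are networks with $n$ machines for which every LP whose projection is the feasible region of (2) has $2^{\Omega(\sqrt n)}$ inequalities.*
2. *It is NP-hard to compute the max-norm projection error $\min_W\|c+\gamma PW-W\|_\infty$ of the policy that does nothing, where $W$ ranges over additive functions.*
3. *If the basis spans all functions of two variables, it is NP-hard to compute the value of the ALP, even when doing nothing is the only action.*

**Proof:** See Appendix A.8. □

The projection in part 2 is the first one performed by the policy iteration algorithm of Guestrin et al. (2003), which starts from zero weights. With single-variable basis functions, their two planning methods therefore differ in complexity on the same benchmark: one is polynomial on every topology, and the first step of the other is NP-hard.

## 7. Related Work

### 7.1 Approximate Linear Programming

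The closest work is that of Guestrin et al. (2003), whose conclusion names large induced width as an open issue and suggests ideas from loopy belief propagation. Constraint generation (Schuurmans & Patrascu, 2001) still relies on variable elimination. Robbel, Oliehoek, and Kochenderfer (2016) accelerate exact elimination for disease control by working with counts of infected neighbors, but their method remains exponential in the worst case.

Constraint sampling (de Farias & Van Roy, 2004), partitioned constraints (Kveton & Hauskrecht, 2008), and decompositions for graph-based MDPs (Forsell & Sabbadin, 2006; Cheng, Liu, Chen, & Ihler, 2013) avoid the width by changing the optimization problem. The local LP belongs to this family. What we add is a characterization of when such a change loses nothing.

Exact compact reductions of ALPs are known for network revenue management (Vossen & Zhang, 2015). We know of no earlier one for contagion on general graphs, and of no earlier classification by local dynamics.

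### 7.2 Submodularity and Valued Constraints

The relaxation in Figure 1 originates with Schlesinger (see Werner, 2007), and the functions $F^\sigma$ come from the greedy algorithm of Edmonds (1970). Taskar, Chatalbashev, and Koller (2004) embed a tight relaxation of this kind in a learning problem, imposing nonnegative weights as part of their model. In our setting the restriction on the weights is proved to be harmless.

Invariant cones are a standard way to establish properties of *exact* value functions (Smith & McCardle, 2002), and least majorants in cones closed under minimum are classical in potential theory. Lemma 3.4 applies these ideas to the solutions of the ALP.

Submodularity of contagion was exploited by Kempe, Kleinberg, and Tardos (2003). Watkins and Pappas (2018) use submodular minimization to choose which nodes to protect in an SIS process.

Our hardness proof starts from the dichotomy for conservative valued constraint problems (Kolmogorov & Živný, 2013). The form of Theorem 4.2, in which one LP is exact or the problem is hard, follows Thapper and Živný (2016). These theorems do not classify the ALP directly. They concern the minimization needed to check its constraints, which is hard even for noisy-or.

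## 8. Conclusions

We have characterized the local dynamics for which the ALP with single-variable basis functions is tractable on all topologies, and shown that one linear-size LP handles all of them. Submodular influence thus joins additive and context-specific structure as a property that a factored planner can exploit. The SysAdmin problem has this property.

Several questions remain. We do not know whether attractiveness is decidable for larger domains. By Theorem 6.1, richer bases require some restriction on the graph, and it would be useful to know how weak that restriction can be. Finally, our results are theoretical, and the practical speed of the local LP remains to be measured.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Let $\sigma=(\mathbf x^0,\dots,\mathbf x^N)$ and $G=F-F^\sigma$. Then $G$ is submodular and vanishes on $\sigma$. Fix $\mathbf x$, and put $\mathbf y^k=\mathbf x\wedge\mathbf x^k$. If $\mathbf y^k\ne\mathbf y^{k-1}$, then $\mathbf y^k\vee\mathbf x^{k-1}=\mathbf x^k$ and $\mathbf y^k\wedge\mathbf x^{k-1}=\mathbf y^{k-1}$. Submodularity then gives $G(\mathbf y^k)\ge G(\mathbf y^{k-1})$. Hence $G(\mathbf x)=G(\mathbf y^N)\ge G(\mathbf y^0)=0$.

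For the second claim, fix an action. Consider the finite zero-sum game in which the maximizer picks $\sigma$, the minimizer picks $\mathbf x$, and the payoff is $\sum_tF_t^\sigma(\mathbf x)-W(\mathbf x)$.

Given a distribution $p$ over states, let $p'$ be its *quantile coupling*: draw one uniform $\theta$, and set each variable to the $\theta$-quantile of its marginal. Then $p'$ has the same marginals as $p$, and is supported on some maximal chain $\sigma$. The payoff is additive in $\mathbf x$, so this $\sigma$ earns against $p$

$$E_{p'}\Big[\sum_tF_t^\sigma-W\Big]=E_{p'}\Big[\sum_tF_t-W\Big]\ge0.$$

By the minimax theorem, some mixture of chains has nonnegative payoff against every $\mathbf x$. Let $L_t$ be the corresponding mixture of the $F_t^\sigma$. Then $L_t\le F_t$ and $\sum_tL_t\ge W$. Take each $\beta_j$ as large as step 2 allows. The left side in step 3 then equals $\min_{\mathbf x}(\sum_tL_t-W)\ge0$. □

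### A.2 Proof of Lemma 3.4

Let $W_i^+$ be the pointwise infimum of all $u\in K$ with $u\ge W_i$. Such $u$ exist, because $K$ contains the constants. For each $s\in D$, choose such a $u$ within $\varepsilon$ of the infimum at $s$. The minimum of these $|D|$ functions lies in $K$ and is within $\varepsilon$ of $W_i^+$ everywhere. Since $K$ is closed, $W_i^+\in K$.

Fix an action, and let $Q=c^a+\gamma\sum_iP_i^aW_i^+$. As $W_i^+\ge W_i$ and $W$ is feasible, $Q\ge W$. By invariance, fixing all but one of the state variables in $Q$ gives a function in $K$.

We show by induction on $k$ that

$$Q(\mathbf x)\ge\sum_{i\le k}W_i^+(x_i)+\sum_{i>k}W_i(x_i)\quad\forall\mathbf x.$$

The case $k=0$ was just shown. Assume the case $k-1$, and fix all variables except $x_k$. As a function of $x_k$, the difference $Q-\sum_{i<k}W_i^+-\sum_{i>k}W_i$ lies in $K$ and is at least $W_k$. It is therefore at least $W_k^+$, which is the case $k$.

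The case $k=n$ says that $W^+$ is feasible. Its objective is at least that of $W$, since $\alpha\ge0$. □

### A.3 Proof of Theorem 4.2

**Part 1.** By Lemma 3.4, some optimum has its components in the closure of $K_0(\mathcal L)$. Its terms are submodular: submodularity is preserved under limits and under repetition of arguments, and noisy copies give functions of one variable. Lemma 3.2 completes the argument.

**Part 2.** We use the following published result (Kolmogorov & Živný, 2013; see Kolmogorov, Thapper, & Živný, 2015, for the formulation by total orders).

> Let $\Gamma$ be a finite set of rational-valued functions on powers of $D$. If no total order makes all of them submodular, then it is NP-hard to minimize $\Phi(\mathbf y)+U(\mathbf y)$ over $D^N$. Here $\Phi$ is a given sum of functions from $\Gamma$ applied to tuples of variables, and $U$ is a given sum of $\{0,1\}$-valued functions of single variables.

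For each total order on $D$, choose a cost table or backprojection that violates Definition 4.1. Let $\Gamma$ be the resulting finite set. For each $Pu\in\Gamma$, fix an expression that derives $u$ by the operations defining $K_0(\mathcal L)$.

Given $\Phi$ and distributions $\mathbf m=(m_1,\dots,m_N)$ on $D$, let $\Phi^-(\mathbf m)$ be the minimum of $E[\Phi]$ over joint distributions with these marginals. We first show how to compute $\Phi^-(\mathbf m)$ from the value of one ALP.

*The network.* Fix an element $0\in D$. Create *roots* $y_1,\dots,y_N$, where $y_j$ has the constant CPD $m_j$ and relevance marginal $m_j$. For each $s\in D$, create a *pin* whose CPD and relevance marginal are both the point mass at $s$. All other variables have relevance marginal concentrated at $0$. There is a default action, and every other action agrees with it except where stated.

Along with the network, we define an additive function $W$ for use in the analysis. It is zero on roots and pins. The procedure $\mathrm{Attach}(Y,\lambda,u)$, for a variable $Y$ and $\lambda\ge0$, follows the expression for $u$:

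1. If $u$ is a constant, do nothing.
2. If $u$ is a section of a cost table, add $\lambda$ times that table to the cost, applied to $Y$ and the appropriate pins.
3. If $u=v+v'$, call $\mathrm{Attach}(Y,\lambda,v)$ and $\mathrm{Attach}(Y,\lambda,v')$. If $u=\kappa v$, call $\mathrm{Attach}(Y,\lambda\kappa,v)$.
4. If $u$ is a section of $Pv$, create a variable $Z$ with CPD $P$ applied to $Y$ and the appropriate pins. Set $W_Z=\lambda v/\gamma$, and call $\mathrm{Attach}(Z,\lambda/\gamma,v)$.
5. If $u=\min(v,v')$, name the two functions so that $v(0)\le v'(0)$, and let $\lambda'=\lambda/(\gamma\delta)$.
   - Create a *switch* $Z$, which copies $Y$ with probability $\delta$ and is otherwise set to $0$. Set $W_Z=\lambda'u$.
   - Create variables $Z_1,Z_2$ and an action $a_Z$. By default, $Z_1$ copies $Z$ and $Z_2$ is set to $0$. Under $a_Z$, $Z_2$ copies $Z$, $Z_1$ is set to $0$, and the cost increases by $\lambda'(v'(0)-v(0))$.
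   - Set $W_{Z_1}=\lambda'v/\gamma$ and $W_{Z_2}=\lambda'v'/\gamma$. Call $\mathrm{Attach}(Z_1,\lambda'/\gamma,v)$ and $\mathrm{Attach}(Z_2,\lambda'/\gamma,v')$.

Each summand of $\Phi$ that is a cost table is added to the cost, applied to its roots. For each summand $Pu$, create a variable $Y$ with CPD $P$ applied to its roots, set $W_Y=u/\gamma$, and call $\mathrm{Attach}(Y,1/\gamma,u)$.

The number $M$ of switches does not depend on $\delta$, and we take $\delta=1/(M+1)$. The expressions are fixed, so the construction takes polynomial time.

*An identity.* Consider states in which the pins have their values. By induction on the expression, a call $\mathrm{Attach}(Y,\lambda,u)$ contributes $\lambda u(x_Y)$ plus a constant to $c^a+\gamma\sum_iP_i^aW_i$. It does so through the costs it places on $Y$ and the backprojections of the children it gives to $Y$. For every variable other than a root, pin or switch, this contribution cancels $W_Y(x_Y)$.

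For a switch $Z$, consider the discounted backprojections of $W_{Z_1}$ and $W_{Z_2}$, together with the extra cost of $a_Z$. They sum to $\lambda'v(x_Z)+\lambda'v'(0)$ if $a\ne a_Z$, and to $\lambda'v'(x_Z)+\lambda'v'(0)$ if $a=a_Z$. Therefore

$$c^a(\mathbf x)+\gamma\sum_i(P_i^aW_i)(\mathbf x)-W(\mathbf x)=C+\Phi(\mathbf y)+\sum_{Z\text{ switch}}g_Z(x_Z,a).\tag{6}$$

Here $C$ is a known constant, and $g_Z$ equals $\lambda'(v-u)(x_Z)$ if $a\ne a_Z$ and $\lambda'(v'-u)(x_Z)$ if $a=a_Z$. In particular, $g_Z\ge0$.

*The value of the ALP.* Let $\mu$ satisfy (3). Then the roots have marginals $\mathbf m$, and the pins have their values almost surely. Take expectations in (6) and apply (3) to $h=W$:

$$E_\mu[c^a(\mathbf x)]=C'+E_\mu[\Phi]+\sum_ZE_\mu[g_Z]\ \ge\ C'+\Phi^-(\mathbf m),$$

where $C'=C+(1-\gamma)E_\alpha[W]$ is known.

We construct a $\mu$ that attains this bound. Give the roots a joint distribution attaining $\Phi^-(\mathbf m)$, and give the pins their values. Define the marginals of the remaining variables by (3), in order of creation, assuming that $a_Z$ is taken exactly when $v'(x_Z)<v(x_Z)$. Each of these equations involves only the joint law of the roots or the marginal of one earlier variable, so the marginals are well defined.

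Each switch is nonzero with probability at most $\gamma\delta$. Since $M\delta<1$, we can couple the switches so that at most one is nonzero at a time. Draw the other variables independently with their marginals. Take action $a_Z$ if $v'(x_Z)<v(x_Z)$ for some switch $Z$, and the default action otherwise. That inequality requires $x_Z\ne0$, so it holds for at most one switch.

This $\mu$ satisfies (3) and makes every $g_Z$ vanish. Hence the value of the ALP is $(C'+\Phi^-(\mathbf m))/(1-\gamma)$.

*Removing the marginals.* The function $\Phi^-$ is convex, and

$$\min_{\mathbf y}\,(\Phi+U)(\mathbf y)=\min_{\mathbf m}\big(\Phi^-(\mathbf m)+E_{\mathbf m}[U]\big).$$

Let $B$ be an upper bound on $|\Phi|$. Solving ALPs gives a membership oracle for the convex body $\{(\mathbf m,t):\Phi^-(\mathbf m)\le t\le B+2\}$. Within its affine hull, this body contains a known ball around the point with uniform marginals and $t=B+1$.

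A linear function can be minimized over such a body, to any precision, with polynomially many membership queries (Grötschel, Lovász, & Schrijver, 1988, Section 4.3). Altschuler and Boix-Adserà (2021) use the same kind of step for optimal transport. We minimize $t+E_{\mathbf m}[U]$. The values of $\Phi+U$ have a fixed common denominator, so rounding gives the exact minimum. □

### A.4 Proof of Corollary 4.3

The two orders on $\{0,1\}$ define the same submodular functions, and $Pu=u(0)+(u(1)-u(0))f$.

If all the $f$ are affine, then every $Pu$ is affine and thus submodular. If all are nondecreasing and submodular, then the nondecreasing functions form an invariant cone, on which every $Pu$ is submodular. In both cases $\mathcal L$ is attractive.

Suppose neither case holds. If some $f$ is not submodular, then $u(s)=s$ violates Definition 4.1. Otherwise, some failure probability has a strictly decreasing section $v$, which lies in $K_0(\mathcal L)$. Also, some CPD $P$ has a failure probability that is submodular but not affine. Then $Pv$ is not submodular.

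Neither violation uses a minimum, so the network of Appendix A.3 has only the default action. □

### A.5 Proof of Theorem 5.1

We first show that (4) implies $L\le\gamma(W_i(0)+wf)$. Fix $\mathbf x$, put $x_0=0$, and let $S_k=\sum_{j\le k:\,x_j=0}t_{kj}$. Then $S_0=q_0w$.

If $x_k=1$, the lower bounds in (4) give $S_k\ge q_kS_{k-1}$. If $x_k=0$, then $S_k=q_0w-\sum_{j<k:\,x_j=1}t_{kj}$, and the upper bounds give $S_k\ge S_{k-1}$. Hence $S_d\ge w(1-f(\mathbf x))$, and

$$(1-q_0)w+\sum_{j\ge1}t_{dj}x_j=w-S_d\le wf(\mathbf x).$$

So every $W$ admitted by the modified LP is feasible for (2).

Conversely, by Example 3.5 some optimum has $w\ge0$ for every machine. Consider a maximal chain $\sigma$, and write $l\prec j$ if parent $l$ fails before parent $j$ along $\sigma$. Set

$$t_{k0}=q_0w\prod_{l=1}^kq_l,\qquad t_{kj}=q_0w(1-q_j)\prod_{1\le l\le k,\ l\prec j}q_l\quad(1\le j\le k).$$

For each $k$, the sum over $j$ telescopes to $q_0w$. For $j<k$, $t_{kj}$ equals either $t_{k-1,j}$ or $q_kt_{k-1,j}$. So (4) holds.

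Moreover, $t_{dj}$ is the increment of $wf$ when $j$ fails along $\sigma$. Thus (5) equals $F^\sigma$ for this machine's term $F$. By convexity, (4) and (5) represent every mixture of these functions, and Lemma 3.2 shows that the optimum is admitted.

There are $n+1$ actions, and each needs $O((d_i+1)^2)$ variables and constraints for machine $i$. □

### A.6 Proof of Theorem 5.3

Order $D$ with $0$ first and the contagious states last. Define

$$\psi_i^W(\mathbf x)=\min_b\big[c_i(x_i,b)+\gamma(P_i^bW_i)(\mathbf x)\big],\qquad \Delta_i(W)=E_{\nu_i}[W_i]-W_i(0).$$

The constraints of (2) say that $W\le\sum_i\psi_i^W$.

Suppose that $\Delta_i(W)\ge0$. For $x_i\ne0$, the function $\psi_i^W$ depends only on $x_i$. For $x_i=0$, it is a minimum of affine functions of $f_i$ with slopes $\gamma\lambda_{ib}\Delta_i(W)\ge0$. It is then a nondecreasing submodular function $G$ of the other variables. So $\psi_i^W$ is a function of $x_i$ plus $\mathbb 1[x_i=0]\,G$. Its increments in $x_j$, for $j\ne i$, are nonnegative and are nonincreasing in every other coordinate. Hence $\psi_i^W$ is submodular, and nondecreasing in the other variables.

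Next we show that requiring $\Delta_i\ge0$ for all $i$ loses nothing. Let $W$ be feasible, and let $I=\{i:\Delta_i(W)<0\}$. Set $W_i^+=\max(W_i,W_i(0))$ for $i\in I$, and $W_i^+=W_i$ otherwise. Then $W_i^+\ge W_i$ and $\Delta_i(W^+)\ge0$ for all $i$.

Given $\mathbf x$, obtain $\mathbf z$ by resetting to $0$ every $i\in I$ with $W_i(x_i)<W_i(0)$. Then

$$W^+(\mathbf x)=W(\mathbf z)\le\sum_i\psi_i^W(\mathbf z).$$

- If $i$ was not reset, then $\psi_i^W(\mathbf z)\le\psi_i^{W^+}(\mathbf z)\le\psi_i^{W^+}(\mathbf x)$, since $\mathbf z\le\mathbf x$ and $z_i=x_i$.
- If $i$ was reset, the idle action gives $\psi_i^W(\mathbf z)\le\gamma\big(W_i(0)+f_i(\mathbf z)\Delta_i(W)\big)\le\gamma W_i(0)$. Also $\psi_i^{W^+}(\mathbf x)\ge\gamma W_i(0)$, since $c_i\ge0$ and $W_i^+\ge W_i(0)$.

Thus $W^+(\mathbf x)\le\sum_i\psi_i^{W^+}(\mathbf x)$. So $W^+$ is feasible, and its objective is no smaller.

We may therefore add the linear constraints $\Delta_i\ge0$ to (2). When they hold, finding a violated constraint means minimizing the submodular function $\sum_i\psi_i^W-W$ over a product of chains. This takes polynomial time, and polynomial-time separation gives polynomial-time exact optimization (Grötschel et al., 1988, Chapters 6 and 10). □

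### A.7 Proof of Proposition 5.4

The value $\hat f_i(\mathbf m)$ is the expectation of $f_i$ under the quantile coupling of $\mathbf m$. By Lemma 3.2, it equals $\max_\sigma f_i^\sigma(\mathbf m)$, with each $f_i^\sigma$ extended affinely. Hence $E_\mu[f_i]\ge\hat f_i(\mathbf m)$ for every $\mu$ with marginals $\mathbf m$.

Each $f_i^\sigma$ has nonnegative slopes summing to $f_i(\mathbf 1)-f_i(\mathbf 0)\le1$. So $\Psi$ is monotone and is a $\gamma$-contraction.

If $\mu$ satisfies (3), its marginals obey $\mathbf m\ge\Psi(\mathbf m)$, and iterating gives $\mathbf m\ge\mathbf m^*$. The quantile coupling of $\mathbf m^*$ satisfies (3). Since $r_i\ge0$, it is optimal for the dual. □

### A.8 Proof of Theorem 6.1

Given a graph with $N\ge2$ vertices and edge set $E$, create a root machine for each vertex and a leaf machine for each edge. In parts 1 and 2, roots always work at the next step, and leaf $e=\{j,k\}$ fails exactly when $j$ or $k$ is failed. These CPDs have the form (1).

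Write $W=b+\sum_jw_jx_j+\sum_ew_ex_e$. The slack of the constraint for doing nothing is

$$\rho(\mathbf x)=-(1-\gamma)b+\sum_j(1-w_j)x_j+\sum_e(1-w_e)x_e+\gamma\sum_{e=\{j,k\}}w_e(x_j+x_k-x_jx_k).$$

**Part 1.** Take the complete graph, so that $n=\Theta(N^2)$. For a set $S$ of roots, let $w_e=-2/\gamma$ if $e\subseteq S$, and $w_e=0$ otherwise. We can then choose $b$ and the $w_j$ so that

$$\rho(\mathbf x)=\Big(\sum_{j\in S}x_j-1\Big)^2+\sum_e(1-w_e)x_e\ \ge 0.$$

Rebooting a root changes nothing, and rebooting a leaf deletes a nonpositive summand from the slack. So this $W$ is feasible.

Now take the constraints for states in which exactly a set $T$ of roots is failed. The slacks form the matrix $(|S\cap T|-1)^2$, whose nonnegative rank is $2^{\Omega(N)}$ (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015).

Suppose that an LP with $R$ inequalities projects onto the feasible region. By Farkas' lemma, the slack of each valid inequality is a nonnegative combination of the $R$ slacks of this LP and the constant 1, as in Yannakakis (1991). This gives a nonnegative factorization of the matrix with $R+1$ factors. Hence $R=2^{\Omega(N)}$.

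**Part 2.** Let $\kappa$ be the size of a maximum cut, which is NP-hard to compute (Garey, Johnson, & Stockmeyer, 1976). Since $b$ is free, the projection error is half the minimum of $\max\rho-\min\rho$.

Let $\chi_e$ indicate that $e$ is cut, so that $x_j+x_k-x_jx_k=(x_j+x_k+\chi_e)/2$. The leaf variables contribute $A=\sum_e|1-w_e|$ to the range of $\rho$. The root variables contribute the range of a linear function plus $\frac\gamma2\sum_ew_e\chi_e$.

Averaging over an assignment of the roots and its complement makes the linear function constant, and cannot increase the range. Comparing a maximum cut with the empty cut then gives

$$\max\rho-\min\rho\ \ge\ A+\tfrac\gamma2(\kappa-A)\ \ge\ \tfrac\gamma2\kappa.$$

Equality holds when every $w_e=1$ and the $w_j$ cancel the linear function. The projection error is therefore $\gamma\kappa/4$.

**Part 3.** Now let each root fail with probability $1/2$, regardless of the state. Add a root $z$ that fails with probability $\delta=1/N^2$, and let leaf $\{j,k\}$ fail exactly when one of $z,j,k$ is failed. Let $\alpha$ be a product distribution with these probabilities on the roots and $1/2$ on the leaves.

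By (3), every dual solution makes the roots pairwise independent with these marginals. Conversely, every such law on the roots extends to a dual solution. Draw the leaves independently of the roots, from the mixture of $\alpha$ and their next-step law with weights $1-\gamma$ and $\gamma$. Then (3) holds for every monomial of degree at most two.

Thus the value of the ALP is a known constant plus $\gamma/(1-\gamma)$ times the minimum, over these laws, of

$$\sum_{\{j,k\}\in E}\Pr(z\vee x_j\vee x_k)=\tfrac34|E|+\delta\sum_{\{j,k\}\in E}\Pr(x_j=x_k=0\mid z=1).$$

Given $z=1$, each $x_j$ is unbiased. So the last sum equals $\frac12\big(|E|-E[\sum_e\chi_e\mid z=1]\big)$, which is at least $(|E|-\kappa)/2$.

This bound is attained. Write $s_j=2x_j-1$, and let $\mathbf s^*$ be a maximum cut. Given $z=1$, draw $\pm\mathbf s^*$ with equal probability. Given $z=0$, use the density

$$1-\frac{\delta}{1-\delta}\sum_{j<k}s_j^*s_k^*s_js_k$$

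with respect to the uniform distribution. It is nonnegative by the choice of $\delta$. Both conditional laws have unbiased marginals, and their correlations cancel in the mixture. So the roots are pairwise independent, and the value of the ALP determines $\kappa$. □

## References

Alaei, S., Fu, H., Haghpanah, N., Hartline, J., & Malekian, A. (2012). Bayesian optimal auctions via multi- to single-agent reduction. In *Proc. ACM EC*.

Altschuler, J., & Boix-Adserà, E. (2021). Hardness results for multimarginal optimal transport problems. *Discrete Optimization, 42*.

Cheng, Q., Liu, Q., Chen, F., & Ihler, A. (2013). Variational planning for graph-based MDPs. In *Proc. NIPS*.

de Farias, D., & Van Roy, B. (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research, 29*(3).

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

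Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM, 62*(2).

Forsell, N., & Sabbadin, R. (2006). Approximate linear-programming algorithms for graph-based Markov decision processes. In *Proc. ECAI*.

Garey, M., Johnson, D., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1*(3).

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guestrin, C., Koller, D., Parr, R., & Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research, 19*, 399–468. arXiv:1106.1822.

Kempe, D., Kleinberg, J., & Tardos, É. (2003). Maximizing the spread of influence through a social network. In *Proc. KDD*.

Kolmogorov, V., Thapper, J., & Živný, S. (2015). The power of linear programming for general-valued CSPs. *SIAM Journal on Computing, 44*(1).

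Kolmogorov, V., & Živný, S. (2013). The complexity of conservative valued CSPs. *Journal of the ACM, 60*(2).

Kveton, B., & Hauskrecht, M. (2008). Partitioned linear programming approximations for MDPs. In *Proc. UAI*.

Robbel, P., Oliehoek, F., & Kochenderfer, M. (2016). Exploiting anonymity in approximate linear programming: Scaling to large multiagent MDPs. In *Proc. AAAI*.

Schuurmans, D., & Patrascu, R. (2001). Direct value-approximation for factored MDPs. In *Proc. NIPS*.

Schweitzer, P., & Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications, 110*.

Smith, J., & McCardle, K. (2002). Structural properties of stochastic dynamic programs. *Operations Research, 50*(5).

Taskar, B., Chatalbashev, V., & Koller, D. (2004). Learning associative Markov networks. In *Proc. ICML*.

Thapper, J., & Živný, S. (2016). The complexity of finite-valued CSPs. *Journal of the ACM, 63*(4).

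Topkis, D. (1998). *Supermodularity and Complementarity*. Princeton University Press.

Vossen, T., & Zhang, D. (2015). Reductions of approximate linear programs for network revenue management. *Operations Research, 63*(6).

Watkins, N., & Pappas, G. (2018). Control of generalized discrete-time SIS epidemics via submodular function minimization. arXiv:1808.05239.

Werner, T. (2007). A linear programming approach to max-sum problem: A review. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 29*(7).

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*(3).
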